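\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{\bf Complex instantons and the limits of the $1/N$ expansion for the
one-dimensional $L_2^*$-discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the perturbation series in $1/N$ can be made for the
$L_2^*$-discrepancy of $N$ independent uniform points in one dimension, that is,
for the Cram\'er--von Mises statistic. For the generating function on the disc
$|z|\le\half$, the best truncation has error $\exp(-\Theta(N))$. For the
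probability density and the distribution function, in the supremum norm, the
$k$-th coefficient has size $(k!)^2e^{\Ord(k)}$ and the best truncation has error
$\exp(-\Theta(\sqrt N))$. The lower bound holds for every large $N$ and every
order of truncation. It follows from the large-order behavior of a boundary term,
which is governed by complex instantons.
\end{abstract}

\section{Introduction}
The quality of a point set for numerical integration is commonly measured by a
discrepancy. To judge whether a given value is small, one compares it with the
values taken by random point sets, and for this the probability distribution of
the discrepancy is needed.

Van Hameren and Kleiss \cite{HK} wrote the generating function $G(z)$ of a
quadratic discrepancy as a path integral. Its saddle point expansion is a series
in $1/N$, where $N$ is the number of points, and a series for the probability
density follows by inverting the Laplace transform term by term. They also studied
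the real instantons of the action. In their examples these occur only for positive
$z$, away from the contour of inversion, and so they leave the series intact.
Explicit corrections were computed in \cite{HKP}.

One of the two examples in \cite{HK} is the $L_2^*$-discrepancy in one dimension,
which is the Cram\'er--von Mises statistic. Its expansion has a long history in
statistics. Cs\"org\H{o} \cite{Cs} expanded the Laplace transform. Expansions of
any fixed length $K$, with remainder $\Ord(N^{-K})$, are known for the
distribution function and the density \cite{Go,BZ,BGZ}, and the first correction
is already very accurate in practice \cite{CF}. As far as we know, neither the
growth of the coefficients nor the best accuracy attainable at a given $N$ has
been determined.

In this paper we determine both for this discrepancy, up to constants in the
exponents. Near $z=0$, the series for $G$ behaves like an ordinary saddle point
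expansion, and its best truncation has error $\exp(-\Theta(N))$. The series for
the density behaves differently. In the supremum norm its coefficients grow like
$(k!)^2$, and its best truncation has error $\exp(-\Theta(\sqrt N))$. The upper
bound improves on all the fixed-order estimates, and the lower bound shows that
computing more orders cannot improve it further.

The reason can be described heuristically. Put $z=-u^2/2$. For large $u$ the
generating function is of size $e^{-u/2}$. The field equation has {\em complex}
solutions, attached to the ends of the interval, whose action is of order $N/u$.
The inverse Laplace transform involves arbitrarily large $u$, and the product of
the two exponential factors is largest when $u$ is of order $\sqrt N$.

The relation between large orders and classical trajectories goes back to Bender
and Wu \cite{BW} and, for complex trajectories, to Balian, Parisi and Voros
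\cite{BPV}. Our reduction to a Schr\"odinger operator is of the kind used for
one-dimensional Coulomb systems \cite{EL,Ba}. The large-order formula that we need
is proved here directly from the perturbative recursion.

\section{General formalism}
\subsection{Definitions and results}
Let $x_1,\dots,x_N$ be independent and uniform on $[0,1)$, and let $n(s)$ be the
number of them in $[0,s]$. The discrepancy and its generating function are
\begin{equation}
 D_N=\int_0^1X(s)^2ds,\quad X(s)=g\,[n(s)-Ns],\quad g=N^{-1/2},\quad
 G(z)=\Ex\,e^{zD_N}.
\end{equation}
We always write
\begin{equation}
 z=-u^2/2,\qquad \re u\ge0,\qquad \nu=|u|,
\end{equation}
so that $\re z\le0$ means $|\arg u|\le\pi/4$. The perturbation series is
$\sum_kG_k(z)N^{-k}$, with $G_0=(u/\sinh u)^{1/2}$. Its construction is recalled
below. Its remainder is
\begin{equation}
 R_K(z)=G(z)-\sum_{k<K}G_k(z)N^{-k}.
\end{equation}
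Let $H$ be the density and $F$ the distribution function of $D_N$. The
coefficients of their series are
\begin{equation}
 H_k(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{-zt}G_k(z)\,dz,\qquad
 F_k(t)=\int_0^tH_k(t')\,dt'.
\end{equation}
The supremum norm in $t$ is denoted by $\|\cdot\|$, and $[w^m]f$ is the
coefficient of $w^m$ in $f$. The letters $c,C$ denote positive constants that may
change from line to line.

\begin{theorem}\label{thmH}
There are constants $c,C>0$ such that, for all sufficiently large $k$ and $N$,
\begin{gather}
 (ck)^{2k}\le\|H_k\|\le(Ck)^{2k},\label{coef}\\
 e^{-C\sqrt N}\le\inf_{K\ge0}\Big\|H-\sum_{k<K}H_kN^{-k}\Big\|\le e^{-c\sqrt N}.
 \label{trunc}
\end{gather}
The same holds with $F,F_k$ in place of $H,H_k$. The upper bound in \eqn{trunc} is
achieved with $K$ equal to the integer part of a small fixed multiple of $\sqrt N$.
\end{theorem}

\begin{theorem}\label{thmG}
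There are constants $c,C>0$ such that, for all sufficiently large $N$,
\[
 e^{-CN}\le\inf_{K\ge0}\ \max_{|z|\le1/2}|R_K(z)|\le e^{-cN}.
\]
\end{theorem}

\subsection{The path integral}
To control the remainder we need the path integral of \cite{HK} on a subinterval,
with a prescribed number of points. For $0<s\le1$ put
\[
 f(s,X)=\Ex\Big[\exp\Big(z\int_0^sX(r)^2dr\Big)\Bigm|X(s)=X\Big],
\]
so that $G=f(1,0)$. Under the condition there are $n=s/g^2+X/g$ independent
uniform points in $[0,s]$. As $s$ decreases, $n(s)$ is a Markov process that loses
points at rate $n/s$. Hence $\partial_sf=\cL f$, where
\begin{equation}
 \cL f=\frac{f(X-g)-f(X)+g\,\partial_Xf}{g^2}
       +\frac Xs\,\frac{f(X-g)-f(X)}g+zX^2f ,
\label{gen}
\end{equation}
and $\partial_s-g^{-1}\partial_X$ is read as the derivative at fixed $n$.

Let $W$ be Brownian motion, let $\phi$ be $W$ minus its mean over $[0,s]$, and put
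$\psi=-iu\phi$. We have $\exp(z\int X^2)=\Ex\exp(iu\int X\,dW)$ and
$\int_0^sX(r)\,dW=X\phi(s)-g\sum_{x_i\le s}\phi(x_i)$. Averaging over the points
gives
\begin{equation}
 f=\Ex\big[e^{-X\psi(s)}M^n\big],\qquad M=\frac1s\int_0^se^{g\psi(r)}dr .
\label{path}
\end{equation}
Since $\int\psi=0$, we can write
\begin{equation}
 \Big(\frac s{g^2}+\frac Xg\Big)\log M=\frac12\int_0^s\psi^2+V,\qquad
 e^V=\sum_{m\ge0}g^mP_m[\psi],\qquad P_0=1,
\end{equation}
where $P_m$ is a polynomial functional. We absorb $-X\psi(s)+\half\int\psi^2$ in
the Gaussian measure by completing the square in each mode. With
\[
 k_j=\pi j/s,\qquad e_j(r)=\sqrt{2/s}\,\cos k_jr,\qquad
 \lambda_j=\frac{u^2}{u^2+k_j^2},
\]
the result is the formal series $\sum_mg^mf_m$, where
\begin{gather}
 f_0=\prod_{j\ge1}\Big(\frac{k_j^2}{u^2+k_j^2}\Big)^{1/2}
     \exp\Big(-\frac{X^2}s\sum_{j\ge1}\lambda_j\Big),\qquad
 f_m=f_0\,\Ex P_m[\psi],\label{fm}\\
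 \psi=\sum_{j\ge1}\big(i\sqrt{\lambda_j}\,\gamma_j+\lambda_jXe_j(s)\big)e_j .
 \label{psi}
\end{gather}
The $\gamma_j$ are independent standard Gaussians, and from now on $\psi$ is the
field of \eqn{psi}. By Wick's formula, $f_m$ is entire in $X$ and analytic in $z$
outside $[\pi^2/2,\infty)$. It is smooth in $s$ by scaling. At $X=0$ the odd
orders vanish by the symmetry $\psi\mapsto-\psi$, and $G_k=f_{2k}(1,0)$.

The series $\sum g^mf_m$ solves $\partial_sf=\cL f$ order by order in $g$. Indeed,
each Taylor coefficient in $z$ of \eqn{path} is a polynomial in $(g,X)$. These
polynomials satisfy the equation for all $N$ and $1\le n\le N$, and therefore
identically. Their coefficients of $g^m$ are the Taylor coefficients of $f_m$, and
analytic continuation in $z$ gives the claim.

\subsection{Perturbation theory}
We first bound the individual orders.

\begin{lemma}\label{lemfm}
Fix $\theta<\pi/2$, and let $|\arg u|\le\theta$ or $\nu\le2$. For $0<s\le1$,
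complex $X$ and $m\ge1$,
\[
 |f_m|\le(1+\nu)\,|f_0|\,
 \Big[C\big(\sqrt{\nu m}+\nu|X|\big)\Big(1+\frac{\nu+\nu|X|^2}m\Big)\Big]^m ,
\]
where $C$ depends only on $\theta$.
\end{lemma}

\begin{proof}
Put $Y=\sup|\psi|$ and $Z=\int|\psi|^2\le sY^2$. For complex $g$ with
$|g|Y\le\half$ we have $|M-1|\le|g|^2Z/s\le\frac14$ and
$|\log M-g^2\int\psi^2/2s|\le C|g|^3YZ/s$. Thus $|V|\le C|g|(YZ+|X|Y^2)$, and
Cauchy's estimate gives
\begin{equation}
 |P_m|\le e^{Cm}\big(2Y+(YZ+|X|Y^2)/m\big)^m.
\label{Pm}
\end{equation}
For the given $u$ we have $|\lambda_j|\le C\nu^2/(\nu^2+k_j^2)$, so that
$\sum|\lambda_j|\le C\nu s$. The mean of $\psi$ is therefore at most $C\nu|X|$. Its
random part has variance at most $C\nu$ and mean square increments at most
$C\nu^2|r-r'|$. Cover $[0,s]$ by at most $1+\nu$ intervals of length at most
$1/\nu$, and apply Dudley's bound and Gaussian concentration on each. This gives
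\[
 (\Ex Y^{2m})^{1/2m}\le C(1+\nu)^{1/2m}\big(\sqrt{\nu m}+\nu|X|\big).
\]
Since $\Ex\exp(c\sum|\lambda_j|\gamma_j^2)\le e^{C\nu}$, we also have
$(\Ex Z^{2m})^{1/2m}\le C(m+\nu+\nu|X|^2)$. Insert both bounds in \eqn{Pm} and use
the Cauchy--Schwarz inequality.
\end{proof}

For $\re z\le0$ the function $G_0$ decays exponentially in $\nu$. Also
$(1+\nu/2k)^{2k}\le c^{-2k}e^{c\nu}$ for any $0<c\le1$. The lemma thus gives
\begin{equation}
 |G_k(z)|\le C\,(Ck\nu)^ke^{-c\nu}\qquad(\re z\le0),
\label{Gk}
\end{equation}
with $0^0=1$. By Cauchy's theorem, $H_k$ then vanishes for $t<0$, and
$G_k(z)=\int_0^\infty e^{zt}H_k(t)\,dt$ for $z<0$.

Next we bound the remainder. We use the Markov process here, because it gives
estimates that hold up to the imaginary axis.

\begin{lemma}\label{lemR}
Let $\re z\le0$, $K\ge1$ and $p=K+\nu$. If $p\nu\le N$, then
\[
 |R_K(z)|\le e^{Cp}\,(p\nu/N)^K .
\]
\end{lemma}

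\begin{proof}
We may assume $u\ne0$. Put $\tilde f=\sum_{m<2K}g^mf_m$. As $s\to0$, all moments of
$Y$ tend to zero, so $\tilde f\to1$ uniformly for bounded $X$. Dynkin's formula for
the process $n(s)$, run from $s=1$ down to $0$, gives
\begin{equation}
 R_K(z)=\int_0^1\Ex\Big[e^{z\int_s^1X^2}\,(\cL-\partial_s)\tilde f\,(s,X(s))\Big]ds .
\label{dynkin}
\end{equation}
The exponential factor has modulus at most one.

Let $\Lambda=\sqrt{p\nu}$, so that $g\Lambda\le1$ and $\Lambda\le p$. For $m<2K$,
the bracket in Lemma~\ref{lemfm} is at most $C\Lambda(1+p/m)(1+\Lambda|X|/p)^3$.
Together with \eqn{fm}, this shows that
\[
 |f_m(s,X')|\le\Lambda^m\,e^{Cp+C\Lambda|X|}\,|f_0(s,X)|
\]
for real $X$ and complex $X'$ with $|X'-X|\le2/\Lambda$. On $[X-g,X]$, the quantity
$|\partial_X^jf_m|/j!$ is then at most $\Lambda^j$ times the same bound. Now apply
Taylor's formula to the differences in \eqn{gen}. All orders below $g^{2K}$ cancel,
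and we find
\begin{equation}
 |(\cL-\partial_s)\tilde f|\le(g\Lambda)^{2K}\,(1+|X|/s)\,
 e^{Cp+C\Lambda|X|}\,|f_0(s,X)|.
\label{resid}
\end{equation}

Because $\re u^2\ge0$, the product in \eqn{fm} has modulus at most one, and
$\re\lambda_j\ge\nu^4/(\nu^2+k_j^2)^2$. If $\nu s\ge1$, it follows that
$|f_0|\le e^{-c\nu X^2}$, so that $e^{C\Lambda|X|}|f_0|\le e^{Cp}$. If $\nu s<1$,
we use $|f_0|\le1$ and the binomial bound
$\Ex e^{bX(s)}\le\exp\{Ns(e^{bg}-1-bg)\}$. It gives
$\Ex e^{2C\Lambda|X(s)|}\le2e^{C'\Lambda^2s}\le2e^{C'p}$. Finally,
$\Ex X(s)^2\le s$. In both cases the expectation of \eqn{resid} is therefore at most
$e^{Cp}(g\Lambda)^{2K}s^{-1/2}$, which we integrate over $s$.
\end{proof}

\section{Optimal truncation}
\subsection{The generating function}
We prove Theorem~\ref{thmG}. By \eqn{path}, the Taylor series of $G$ is that of
$\Ex\exp(N\log\int_0^1e^{b\phi})$, with $b^2=2z/N$. For $j\ge1$, the coefficient of
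$z^j$ is thus a polynomial in $1/N$ of degree at most $j-1$. Its term of degree
$j-1$ comes only from the linear term of the exponential. For $K\ge1$ this gives
\[
 R_K(z)=c_KN^{-K}z^{K+1}+\Ord(z^{K+2}),
\]
where $\sum_jc_{j-1}(z/N)^j$ is the asymptotic series of $\Ex\log\int_0^1e^{bW}$.

Bougerol's identity \cite{Bo} states that $\sinh W(t)$ has the law of
$\gamma\,(\int_0^te^{2W})^{1/2}$, where $\gamma$ is an independent standard
Gaussian. With $t=b^2/4$ it yields
$\Ex\log\int_0^1e^{bW}=2\,\Ex\log[\sinh W(t)/W(t)]$. Expanding the right-hand side,
we obtain
\begin{equation}
 c_{j-1}=(-1)^{j-1}\,\frac{2\,(2j-1)!!}{j\,(2\pi^2)^j}\sum_{l\ge1}l^{-2j}.
\end{equation}
Cauchy's estimate now gives $\max_{|z|\le1/2}|R_K|\ge(cK/N)^K\ge e^{-CN}$ for every
$K\ge1$. For $K=0$ we have $R_0(0)=1$.

On $|z|=1$, Lemma~\ref{lemfm} gives $|G_k|\le C(Ck)^k$, and the inequalities of
Jensen and Hoeffding give $|G|\le\sup_s\Ex e^{X(s)^2}\le C$. So $|R_K|\le C$ on this
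circle if $K=\lfloor cN\rfloor$ with $c$ small. By Schwarz's lemma,
$|R_K|\le C2^{-K}$ for $|z|\le\half$. This proves Theorem~\ref{thmG}.

\subsection{The probability density}
We prove the upper bounds of Theorem~\ref{thmH}. By Fourier inversion, $\|H_k\|$ and
$\|F_k\|$ are at most $\int(1+|\tau|^{-1})|G_k(i\tau)|\,d\tau$ for $k\ge1$. By
\eqn{Gk} this is at most $(Ck)^{2k}$. In the same way, both truncation errors are
at most
\begin{equation}
 \int_{-\infty}^\infty(1+|\tau|^{-1})\,|R_K(i\tau)|\,d\tau .
\label{fourier}
\end{equation}
In Appendix A it is shown that, for imaginary $z$ and any fixed $L$,
\begin{equation}
 |G|\le(CN/\nu)^{\lceil N/2\rceil}\quad(\nu>0),\qquad
 |G|\le e\sqrt N\,e^{-c\nu}\quad(1\le\nu\le LN),
\label{decay}
\end{equation}
where only $c$ depends on $L$.

Take $K=\lfloor\epsilon\sqrt N\rfloor$, with $\epsilon$ small and fixed. For
$\nu\le K$, Lemma~\ref{lemR} gives $|R_K|\le(C\epsilon^2\nu/K)^K$. For $\nu>K$ we
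bound $G$ by \eqn{decay}, using the first estimate for $\nu\ge2CN$ and the second
below that. We bound the terms with $k<K$ by \eqn{Gk}:
\[
 |G_k|N^{-k}\le C\exp(Ck^2\nu/N-c\nu)\le Ce^{-c\nu/2}.
\]
The integral (\ref{fourier}) is therefore at most $e^{-c\sqrt N}$ for large $N$.

\section{Instantons}
\subsection{The oscillator}
The lower bounds come from large $u$. There the series is governed by a quantum
particle in the potential
\[
 U(\phi)=e^\phi-\phi-1,
\]
whose real classical orbits are the instantons of \cite{HK}. Let $\Psi$ be the
formal Rayleigh--Schr\"odinger ground state of
\begin{equation}
 -\half h^2\Psi''+U\Psi=hE(h)\Psi,\qquad\text{and put}\quad
 B(h)=\frac{(\int\Psi\,d\phi)^2}{2\sqrt{\pi h}\,\int\Psi^2d\phi}.
\label{osc}
\end{equation}
The integrals are expanded around $\phi=0$ by Laplace's method. Then
$E=\sum E_kh^k$ and $B=\sum B_kh^k$ are formal series with $E_0=\half$ and $B_0=1$.
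Let $S(x)=\sum s_rx^r=1+x/12+\cdots$ be the Stirling series of
$N!\,e^NN^{-N}/\sqrt{2\pi N}$ in $x=1/N$. Its coefficients satisfy
$|s_r|\le C^rr!$.

\begin{lemma}\label{lemQ}
For $\re u>0$ we have $G_k=\sqrt{2u}\,e^{-u/2}Q_k(u,e^{-u})$. Here $Q_k(u,q)$ is a
polynomial in $u$ of degree at most $2k$, with coefficients analytic in $|q|<1$, and
\begin{equation}
 \sum_kx^kQ_k(u,0)=S(x)\,B(h)\,e^{-u[E(h)-1/2]},\qquad h=-ux .
\label{Q0}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $u>0$. Take $s=1$ and $X=0$, and restore the constant mode by
putting $\chi=\psi+i\gamma_0$, with $\gamma_0$ a new standard Gaussian. As formal
series in $g$,
\[
 e^V=S(g^2)\;\Ex_{\gamma_0}\exp\int_0^1\big[g^{-2}U(g\chi)-\half\chi^2\big].
\]
To check this, shift $ig\gamma_0$ to $ig\gamma_0-\log M$ in the formal Gaussian
integral, and use $\frac1{2\pi}\int_{-\pi}^\pi e^{NU(i\theta)}d\theta=N^Ne^{-N}/N!$.

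Write $\chi(r)=i\sqrt u\,\xi(ur)$ and $\varepsilon^2=ux$, with $x=g^2$. Then $\xi$
is the Gaussian field on $[0,u]$ with covariance $(1-\partial^2)^{-1}$ and Neumann
boundary conditions. Put
\[
 \cH=-\half\partial_\xi^2-\varepsilon^{-2}U(i\varepsilon\xi)
    =\cH_0+\Ord(\varepsilon),\qquad \cH_0=-\half\partial_\xi^2+\half\xi^2 .
\]
Mehler's formula gives $\langle1,e^{-u\cH_0}1\rangle=\sqrt{2\pi/\sinh u}$. The
Feynman--Kac formula, applied order by order, therefore gives
\[
 \sum_kG_kx^k=S(x)\sqrt{u/2\pi}\;\langle1,e^{-u\cH}1\rangle .
\]
In the Hermite basis, each order of $\cH$ is a symmetric banded matrix with
polynomially growing entries, and the levels of $\cH_0$ are one unit apart.
Rayleigh--Schr\"odinger theory thus diagonalizes $\cH$ by matrices that are banded
and of polynomial growth at each order. With the resulting formal eigenvalues
$\mathcal E_j$ and eigenfunctions $\Psi_j$,
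\[
 \langle1,e^{-u\cH}1\rangle=\sum_{j\ge0}e^{-u\mathcal E_j}\,
 \frac{(\int\Psi_j\,d\xi)^2}{\int\Psi_j^2\,d\xi}.
\]
Each term is even in $\varepsilon$, by the reflection $\xi\mapsto-\xi$. Its
coefficient of $\varepsilon^{2n}$ is $e^{-u(j+1/2)}$ times a polynomial in $u$ of
degree at most $n$, whose coefficients grow polynomially in $j$. This gives the
stated form of $G_k$. The term $j=0$ gives \eqn{Q0}, because the substitution
$\phi=i\varepsilon\xi$, $h=-\varepsilon^2$ turns the eigenvalue equation into
\eqn{osc}.
\end{proof}

The recursion of Section~\ref{secLO} gives $E_1=-1/144$ and $B_1=7/288$. Thus
$Q_1(u,0)=(24-7u-2u^2)/288$, in agreement with Eq.~(65) of \cite{HKP}.

\subsection{The turning points}
Introduce the co-ordinate $w$ by
\begin{equation}
 \half w^2=\int_0^\phi\sqrt{2U},\qquad\text{that is,}\qquad
 2U(\phi(w))\,\phi'(w)^2=w^2,\quad\phi(w)=w+\Ord(w^2).
\label{liou}
\end{equation}
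The function $U$ has a double zero at $0$ and infinitely many other zeros. These are
non-real, and they are simple because $U'=U+\phi$.

\begin{lemma}\label{lemw}
The radius of convergence $\varrho$ of $\phi(w)$ is finite. On $|w|=\varrho$ there
are finitely many singular points $w_1,\dots,w_J$, and all have $\re w_j<0$. Near
$w_j$, the function $\phi$ is an analytic function of $(w^2-w_j^2)^{2/3}$ with
non-zero derivative, and $\phi(w_j)$ is a non-real zero of $U$.
\end{lemma}

\begin{proof}
By \eqn{liou}, $\phi'$ does not vanish, and $\phi$ omits the non-real zeros of $U$.
By Picard's theorem it is not entire, so $\varrho<\infty$.

The image of a radius of the disc is a geodesic of length $\varrho^2/2$ in the metric
$|2U|^{1/2}|d\phi|$. Such a path is bounded. Indeed, $|\im U|\ge\pi$ on the strips
$(2l-1)\pi\le|\im\phi|\le2l\pi$, $l\ge1$, so the path crosses only finitely many of
them, and $|U|\to\infty$ at both ends of any horizontal strip. Being bounded and of
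finite length, the path has an end point $\phi_*$.

We have $\phi_*\ne0$. This is because, for a holomorphic quadratic differential on a
simply connected domain, two points are joined by at most one geodesic
\cite[Theorem 14.2.1]{St}, so that there are no geodesic loops. If
$U(\phi_*)\ne0$, we invert a local primitive of $\sqrt{2U}$ and see that $\phi$ is
regular at the end of the radius. If $\phi_*$ is a simple zero, then
$(\int_{\phi_*}^\phi\sqrt{2U})^{2/3}$ is a local co-ordinate, and this gives the
stated form. In particular, the singular points are isolated, and so finite in
number.

It remains to locate them. The only zero of $U$ with $|\im\phi|\le2\pi$ is $0$. For
a zero $x+iy$ with $0<y<\pi$ would satisfy both $e^x=y/\sin y>1$ and
$1+x=y\cot y<1$. So $P=\sqrt{2U}=\phi+\cdots$ and $\zeta(\phi)=\int_0^\phi P$ are
analytic on this strip, and $\zeta\ge0$ on the real axis. As $x=\re\phi\to+\infty$
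we have $P=\sqrt2\,e^{\phi/2}(1+\Ord(xe^{-x}))$, whence $\im\zeta(x+2\pi i)\to0$.
On the line $\im\phi=2\pi$ we have $\re P\,\im P=-2\pi$, and $\re P<0$ for large
$x$. Therefore $\im P>0$ on the whole line, and so $\im\zeta<0$ there.

Consider a radius with $0<\arg w\le\pi/2$. Its image starts in the strip
$0<\im\phi<2\pi$, where $\zeta=w^2/2$. This value has $\im\zeta\ge0$ and does not
lie in $[0,\infty)$. So the image, including its end point, cannot reach either
boundary line, and it does not end at a zero of $U$. The same is true for
$\arg w=0$, where $\phi$ is real, and for $-\pi/2\le\arg w<0$ by conjugation.
\end{proof}

We put
\begin{equation}
 \zeta_j=\half w_j^2,\qquad a=|\zeta_j|=\half\varrho^2 .
\end{equation}
Since all $w_j$ lie in one open half-plane, {\em the $\zeta_j$ are distinct}. This
will prevent their contributions from cancelling.

The path from $\phi(w_j)$ to $0$ is a zero-energy solution, in complex time, of the
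field equation $\phi''=u^2U'(\phi)$ of \cite{HK}. It starts with zero velocity, as
the boundary condition at an end of the interval requires. These paths are our
complex instantons, and their action is $\zeta_j/h=-N\zeta_j/u$.

\subsection{Large orders\label{secLO}}
\begin{theorem}\label{thmB}
There are non-zero constants $b_1,\dots,b_J$ such that, as $k\to\infty$,
\[
 B_k=\Gamma(k)\Big[\sum_{j=1}^Jb_j\zeta_j^{-k}+o(a^{-k})\Big],\qquad
 |E_k|\le k!\,(2a)^{-k}e^{o(k)} .
\]
\end{theorem}

\begin{proof}
Define
\[
 \rho=\phi'^2,\qquad\sigma=\frac{\rho-1}w,\qquad\ell=\frac{\phi''}{\phi'},\qquad
 r=\frac{\ell'+\sigma'}2+\frac{\sigma^2-\ell^2}4,
\]
and $\alpha=\sqrt{\phi'}\exp(\half\int_0^w\sigma)$. In \eqn{osc}, substitute
$\Psi=e^{-w^2/2h}\alpha(w)\sum_nh^nA_n(w)$, with $A_0=1$ and $A_n(0)=0$ for $n\ge1$.
This gives
\begin{equation}
 wA_n'=\half\big(A_{n-1}''+\sigma A_{n-1}'+rA_{n-1}\big)
       +\rho\sum_{i=1}^nE_iA_{n-i},
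\label{rec}
\end{equation}
and the value at $w=0$ determines $E_n$. From $\phi=w-w^2/18+w^3/1296+\cdots$ we get
$E_1=-r(0)/2=-1/144$. The moments of the Gaussian give $B=I^2/\tilde I$, where $I$
and $\tilde I$ are the series with coefficients
\begin{align}
 I_k&=\sum_{n+l=k}(2l-1)!!\;[w^{2l}]\,\phi'\alpha A_n,\label{Ik}\\
 \tilde I_k&=\sum_{n+n'+l=k}2^{-l}(2l-1)!!\;[w^{2l}]\,\phi'\alpha^2A_nA_{n'}.
 \label{Jk}
\end{align}

{\em Fixed $n$.} By Lemma~\ref{lemw}, all these functions of $w$ are analytic in a
disc of radius larger than $\varrho$, slit radially outwards from the $w_j$. For such
functions we use the transfer theorem \cite[Theorems VI.3 and VI.5]{FS}. Put
$\delta=1-w/w_j$. The theorem says that a bound $\Ord(|\delta|^{-b})$ at each $w_j$
gives coefficients $\Ord(\varrho^{-m}m^{b-1})$, and that a term $\delta^{-b}$ with
$b>0$ contributes $(1+o(1))\,w_j^{-m}m^{b-1}/\Gamma(b)$ to the coefficient of $w^m$.

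Near $w_j$, the derivative $\phi'$ behaves as a non-zero multiple of
$\delta^{-1/3}$. Hence
\begin{gather}
 \rho,\sigma=\Ord(\delta^{-2/3}),\qquad
 r=\frac5{36w_j^2\delta^2}+\Ord(\delta^{-5/3}),\label{sing}\\
 \phi'\alpha=\mu_j\delta^{-1/2}\big(1+\Ord(\delta^{1/3})\big),\quad\mu_j\ne0,\qquad
 \phi'\alpha^2=\Ord(\delta^{-2/3}).\notag
\end{gather}
These estimates hold in sectors of any bounded opening, so they may be
differentiated. Induction in \eqn{rec} gives
\[
 A_n=\frac{v_n}{(w_j^2\delta)^n}\big(1+\Ord(\delta^{1/3})\big),\qquad
 v_0=1,\quad v_n=\frac{(n-\frac16)(n-\frac56)}{2n}\,v_{n-1}.
\]
Since $(2l-1)!!=2^l\Gamma(l+\half)/\sqrt\pi$, the $n$-th term of \eqn{Ik} is, for
fixed $n$ and $k\to\infty$,
\begin{equation}
 \Gamma(k)\Big[\frac{v_n}{\sqrt{2\pi}\,\Gamma(n+\half)}
 \sum_j\mu_j\zeta_j^{-k}+o(a^{-k})\Big].
\label{fixedn}
\end{equation}

{\em The sum over $n$.} All $n$ contribute at the same order, so we need a uniform
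bound. In Appendix B it is shown that, for $n\ge1$,
\begin{equation}
 |[w^m]A_n|\le\kappa_n\varrho^{-2n-m}T(n,m),\qquad
 |E_n|\le C\kappa_n\varrho^{-2n}T(n,0),
\label{major}
\end{equation}
where $\kappa_n=e^{o(n)}$ is non-decreasing and
\begin{equation}
 T(n,m)=\frac{\Gamma(n+\frac32+\frac m2)}{\Gamma(\frac52+\frac m2)}
       =\prod_{i=0}^{n-2}\Big(\frac{m+5}2+i\Big).
\label{T}
\end{equation}
This contains the bound on $E_k$. The coefficients of $\phi'\alpha$ are
$\Ord(\varrho^{-m}(m+1)^{-1/2})$, and $T$ is non-decreasing in $m$. For $n\ge1$, the
$n$-th term of \eqn{Ik} is therefore at most
\[
 C\kappa_n2^l\varrho^{-2k}\,\Gamma(l+\half)\sqrt{l+1}\;
 \frac{\Gamma(k+\frac32)}{\Gamma(l+\frac52)}
 \le C\kappa_n2^{-n}(n+1)^{3/2}\,\Gamma(k)a^{-k}.
\]
By dominated convergence we may sum \eqn{fixedn} over $n$. We obtain
\begin{equation}
 I_k=\Gamma(k)\Big[v\sum_j\mu_j\zeta_j^{-k}+o(a^{-k})\Big],\qquad
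 v=\sum_{n\ge0}\frac{v_n}{\sqrt{2\pi}\,\Gamma(n+\half)}>0 .
\label{Iasy}
\end{equation}

{\em The quotient.} For $m,m'\le2l$ and $n+n'+l=k$, the product formula in \eqn{T}
gives $T(n,m)T(n',m')\le(k+2)!/(l+2)!$, where we set $T(0,m)=1$. Also
$2^{-l}(2l-1)!!\le l!$. Hence \eqn{Jk} gives $|\tilde I_k|\le k!\,(2a)^{-k}e^{o(k)}$.
This says that the Borel transform of $\tilde I-1$ converges in the disc of radius
$2a$. The same then holds for $1/\tilde I-1$, because the Neumann series of
convolution powers converges locally uniformly in that disc. Finally,
$\sum_{0<i<k}\Gamma(i)\Gamma(k-i)=\Ord(\Gamma(k)/k)$, so only the extreme terms
matter in a product of these series. Thus $B_k=2I_k+o(\Gamma(k)a^{-k})$, and the
theorem holds with $b_j=2v\mu_j$.
\end{proof}

\section{The lower bounds}
\subsection{Partial sums}
A large coefficient does not by itself give a large truncation error, since
different orders might cancel. We therefore estimate whole blocks of the series.
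Throughout this section
\[
 y=K^2/N .
\]

\begin{lemma}\label{lemblock}
There are absolute constants $c_0,\eta_0>0$ and $A_0\ge1$ such that
\begin{equation}
 \max_{AK\le u\le2AK}\ e^{u/2}\,\Big|\sum_{k\in\mathcal I}G_k(-u^2/2)N^{-k}\Big|
 \ge(c_0Ay)^K
\label{block}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathcal I=\{K\}$, $A=A_0$, and $K$ is large.
\item[(ii)] $\mathcal I=[K,2K)$, $A=A_0$, $y\le\eta_0$, and $K$ is large.
\item[(iii)] $\mathcal I=[0,K)$ and $y\ge\eta$, where $0<\eta\le1$ is arbitrary, $A$
is large in terms of $\eta$, and $N$ is large in terms of $\eta$ and $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cP(u)=\sum_{k\in\mathcal I}N^{-k}Q_k(u,0)$, a polynomial of degree at most
$4K$. We first find a large coefficient of $\cP$, and then show that the dependence
of $Q_k$ on $q$ can be neglected.

{\em The coefficients.} Write $E=\half+h\,d(h)$, so that $d(0)=-1/144$. By \eqn{Q0},
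\begin{equation}
 [u^l]\cP=(-1)^l\,\Gamma(l)a^{-l}\sum_{m,r:\ l-m+r\in\mathcal I}
 N^{-(l-m+r)}s_r\,l^{-2m}\omega_{l,m},
\label{Pl}
\end{equation}
where $\omega_{l,m}$ is defined by
$[h^{l-2m}]Bd^m/m!=\Gamma(l)a^{-l}l^{-2m}\omega_{l,m}$.

Put $\Gamma_0=1$ and $\Gamma_n=\Gamma(n)$ for $n\ge1$. Then
$\sum_i\Gamma_i\Gamma_{n-i}\le C\Gamma_n$ and
$\Gamma_{l-2m}\le(C/l)^{2m}\Gamma_l$. Theorem~\ref{thmB}, with products treated as at
the end of its proof, thus gives
\begin{equation}
 |\omega_{l,m}|\le\frac{C^{m+1}}{m!},\qquad
 \omega_{l,m}=\frac1{m!}\sum_jb_j\Big(\frac a{\zeta_j}\Big)^l
 \Big(-\frac{\zeta_j^2}{144}\Big)^m+o(1).
\label{omega}
\end{equation}
The first bound is uniform, and the second holds for fixed $m$ as $l\to\infty$.

In cases (i) and (ii), take $l=K+i$ with $0\le i<J$, and write $l-m+r=K+n$. The sum
in \eqn{Pl} is $N^{-K}l^{-2i}$ times
\[
 \sum_{n,r}(l^2/N)^n\,s_rl^{-2r}\,\omega_{l,i+r-n}=\omega_{l,i}+\Ord(y+1/K).
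\]
Here we used $|s_r|l^{-2r}\le(C/K)^r$ for $r<2K$. In case (i) only $n=0$ occurs, and
the term $\Ord(y)$ is absent. By \eqn{omega},
\[
 \omega_{K+i,i}=\frac{(-a/144)^i}{i!}\sum_jb_j\Big(\frac a{\zeta_j}\Big)^K\zeta_j^i
 +o(1).
\]
The Vandermonde matrix $(\zeta_j^i)$ is invertible, and the numbers
$b_j(a/\zeta_j)^K$ have fixed non-zero moduli. So for at least one $i$ the last
expression is bounded away from zero. It dominates the error if $\eta_0$ is small and
$K$ is large.

In case (iii), take $l=K-i$ with $1\le i\le J$. The sum in \eqn{Pl} is $N^{-l}$ times
\[
 \sum_m(N/l^2)^m\,\omega_{l,m}\sum_{r<m+i}s_rN^{-r}.
\]
We have $N/l^2\le2/\eta$. By log-convexity, for $1\le r\le m+J$,
\[
 |s_r|N^{-r}\le C/N+(m+J)!\,(C/N)^{m+J}.
\]
The terms with $r\ge1$ therefore contribute $\Ord(1/N)$, with a constant that depends
on $\eta$. By \eqn{omega}, the terms with $r=0$ contribute
\[
 \sum_jb_j\Big(\frac a{\zeta_j}\Big)^{K-i}
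 \exp\Big(-\frac{\zeta_j^2}{144\,y}\Big)+o(1),
\]
uniformly for $y\ge\eta$ as $N\to\infty$. By the Vandermonde argument, for some $i$
this has modulus at least a positive constant that depends only on $\eta$.

In all three cases we have found $l$ with $|l-K|\le J$ and $K^l|[u^l]\cP|\ge(cy)^K$.
The constant $c$ is absolute, since factors depending on $\eta$, and fixed powers of
$K$ and of $y\le K^2$, are absorbed when $K$ is large. The coefficients of a
polynomial of degree $4K$ are at most $C^K$ times its maximum on $[1,2]$, as its
Chebyshev expansion shows. Hence
\begin{equation}
 \max_{AK\le u\le2AK}|\cP(u)|\ge(cAy)^K .
\label{Pbig}
\end{equation}

{\em The dependence on $q$.} Let $k<2K$ and $|q|=e^{-K}$. There are $4K+1$ solutions
of $e^{-u}=q$ with $\re u=K$ and $|u|\le33K$, spaced by $2\pi i$. At these points
Lemma~\ref{lemfm} gives $|Q_k(u,q)|\le C^KK^{2k}$. Lagrange interpolation in $u$ then
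gives
\[
 |Q_k(u,q)|\le\frac{(CAK)^{4K}}{(4K)!}\,C^KK^{2k}\le(CA)^{4K}K^{2k}
 \qquad(|u|\le2AK).
\]
By Schwarz's lemma in $q$, we have for real $u\in[AK,2AK]$
\[
 \sum_{k\in\mathcal I}N^{-k}\,|Q_k(u,e^{-u})-Q_k(u,0)|
 \le(CA^4e^{-A})^K\sum_{k\in\mathcal I}y^k .
\]
The last sum is at most $Ky^K$ in cases (i) and (ii), and at most $K(y/\eta)^K$ in
case (iii). For $A$ large, as in the statement, the error is less than half the bound
in \eqn{Pbig}. Lemma~\ref{lemQ} now gives \eqn{block}.
\end{proof}

\subsection{The truncation error}
We complete the proof of Theorem~\ref{thmH}. For real $u\ge1$, the Laplace transform
satisfies $|G_k|\le2\|H_k\|$ and $|G_k|\le\|F_k\|$. Case (i) of
Lemma~\ref{lemblock} therefore gives the lower bound in \eqn{coef}, for both $H_k$
and $F_k$. In the same way, the lower bound in \eqn{trunc} follows once we show that
\begin{equation}
 \sup_{u\ge1}|R_K(-u^2/2)|\ge e^{-C\sqrt N}\qquad\text{for every }K .
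\label{goal}
\end{equation}
Fix $K_0$ such that cases (i) and (ii) apply for $K\ge K_0$.

{\em Bounded $K$.} Let $K<K_0$. Since $G_{K_0}$ does not vanish identically, there is
a first such $G_k$ with $K\le k\le K_0$. Fix $u\ge1$ at which $G_k\ne0$. By
Lemma~\ref{lemR}, $R_K\sim G_kN^{-k}$ there, and \eqn{goal} follows.

{\em Few terms.} Let $K\ge K_0$ and $y\le\eta$, with $\eta\le\min(\eta_0,1)$ to be
fixed. We have
\[
 R_K=\sum_{K\le k<2K}G_kN^{-k}+R_{2K}.
\]
By case (ii), the sum has modulus at least $(cy)^K$ at some $u\in[A_0K,2A_0K]$. By
Lemma~\ref{lemR}, $|R_{2K}|\le(Cy)^{2K}$ on this interval. We fix $\eta$ so small that
this lemma applies and that the second bound is at most half the first. Then
\[
 |R_K|\ge\half\,(cK^2/N)^K\ge e^{-C\sqrt N},
\]
where the last step follows by minimizing over $K$.

{\em Many terms.} Let $y\ge\eta$. Fix $A>1$ such that case (iii) applies and
$c_0A\eta\ge e^3$. At some $u\in[AK,2AK]$ the truncated series then has modulus at
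least
\[
 e^{-u/2}(c_0Ay)^K\ge e^{-u/2}e^{3K}.
\]
If $c_0Ay\ge e^{A+1}$, the left-hand side is at least $e^K$. Since $0\le G\le1$, we
get $|R_K|\ge1$.

Otherwise $y$ is bounded, so $u=\Ord(\sqrt N)$. In Appendix A it is shown that, for
every $0<\lambda<1$,
\begin{equation}
 0\le G(-u^2/2)\le e\sqrt N\,e^{-\lambda u/2}
 \qquad\text{if $u>0$ and $u/N$ is small in terms of $\lambda$}.
\label{real}
\end{equation}
With $\lambda=1-1/A$ this gives $G\le e\sqrt N\,e^{-u/2}e^K$. Since
$K\ge\sqrt{\eta N}$, for large $N$ this is less than half the modulus of the truncated
series. Hence $|R_K|\ge e^{-u/2}\ge e^{-C\sqrt N}$. This proves \eqn{goal}, and with
it Theorem~\ref{thmH}.

\section{Conclusion}
We have determined, up to constants in the exponents, the best accuracy of the
truncated $1/N$ expansion for the $L_2^*$-discrepancy in one dimension. It is
$\exp(-\Theta(N))$ for the generating function on $|z|\le\half$. It is
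$\exp(-\Theta(\sqrt N))$ for the density and the distribution function in the
supremum norm. The difference arises because the effective expansion parameter at
large $z$ is $u/N$, and complex instantons make the series in that parameter diverge
factorially.

The lower bounds concern truncations of the series, and they do not exclude a more
accurate resummation. We have not determined the best constants, nor the error at a
fixed value of $t$. The proof does not require the value of $a$. The non-real zeros of
$U$ nearest to the origin are at about $2.09\pm7.46\,i$, and a rough evaluation of
\eqn{liou} there suggests $a\approx20$. So large a value would be consistent with the
good accuracy at small $N$ found in \cite{CF}.

\section*{Appendix A: Decay of the generating function}
We use twice that a Poisson variable with mean $N$ equals $N$ with probability at
least $1/(e\sqrt N)$.

{\em The first bound of \eqn{decay}.} In terms of the ordered points,
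\[
 D_N=\frac1{12N}+\sum_i\Big(x_{(i)}-\frac{2i-1}{2N}\Big)^2.
\]
Condition on the points of even rank. The $m=\lceil N/2\rceil$ other points are
independent and uniform on intervals of lengths $\ell_i$, each a sum of two spacings.
By van der Corput's lemma, each contributes a factor at most $C/(\nu\ell_i)$. The
Dirichlet integral gives $\Ex\prod\ell_i^{-1}=N!/(N-m)!\le N^m$, and the bound
follows.

{\em The second bound of \eqn{decay}.} We use symmetrization, as in \cite{Go}, on
short intervals. Divide $[0,1)$ into $\lceil\nu/\delta\rceil$ cells of equal length
$\ell$, where $\delta\le1$ is small in terms of $L$. Then
$\delta/2\le\nu\ell\le\delta$, and the mean number of points in a cell is
$\mu=N\ell\ge\delta/2L$. Given the numbers of points in the cells, the cells
contribute independently to $D_N$.

Consider a cell with $m\ge2$ points, at rescaled positions $y_i\in[0,1]$. Its
contribution is $-(2\ell/N)\sum_{i<j}\max(y_i,y_j)$, plus terms that depend on at most
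one point. Split the points into two groups of sizes $\lfloor m/2\rfloor$ and
$\lceil m/2\rceil$. Two applications of the Cauchy--Schwarz inequality bound the
fourth power of the modulus of the characteristic function by $\Ex\cos\Xi$, where
\[
 \Xi=\frac{\nu^2\ell}N\sum_{i,j}
 \big[\max(y_i,y_j)-\max(y_i',y_j)-\max(y_i,y_j')+\max(y_i',y_j')\big].
\]
Here $i$ and $j$ run over the two groups, and primes denote independent copies. The
summand is bounded and not identically zero. It has mean zero in $(y_i,y_i')$ and in
$(y_j,y_j')$ separately. Hence $\Ex\Xi^4\le C(\Ex\Xi^2)^2$, and $(\Ex\Xi^2)^{1/2}$
lies between two absolute multiples of $\delta^2m/\mu$.

Call the cell good if $\max(2,\mu/2)\le m\le2\mu+2$. For a good cell,
$\delta^2/2\le\delta^2m/\mu\le2\delta^2+4L\delta$. So $\Ex\cos\Xi\le1-c$ if $\delta$
is small. If the numbers of points were independent Poisson variables with mean $\mu$,
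each cell would be good with probability bounded below. Conditioning on their sum, we
obtain $|G|\le e\sqrt N(1-c')^{\nu/\delta}$.

{\em The bound (\ref{real}).} Let $\Pi$ be a Poisson process of unit rate, and put
$\pi_t=\Pi(t)-t$ and $b=u/N$. Then $G$ is the expectation of
$\exp(-\half b^2\int_0^N\pi_t^2\,dt)$, given $\pi_N=0$.

Choose $\lambda<\lambda'<1$, and $M$ with $(1-\lambda'^2)M^2\ge4$. Put
$x_0=M/\sqrt b$. Let $\Phi(x)=\half\lambda'bx^2$ for $|x|\le x_0$, continued linearly
to a $C^1$ function. The generator of $\pi_t$, with killing rate $\half b^2x^2$, maps
$e^{-\Phi}$ to $e^{-\Phi}$ times
\[
 e^{-\Delta}-1+\Phi'-\half b^2x^2
 =-(\Delta-\Phi')-\half\big(b^2x^2-\Phi'^2\big)+\Ord(b^{3/2}),
\]
where $\Delta=\Phi(x+1)-\Phi(x)$. Both brackets are non-negative. For $|x|\le x_0-1$
the first equals $\lambda'b/2$. For $|x|\ge x_0-1\ge x_0/2$ the second is at least $b$.
For small $b$ the whole expression is therefore at most $-\lambda b/2$, so that
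\[
 \Ex\exp\Big(-\half b^2\int_0^N\pi_t^2\,dt-\Phi(\pi_N)\Big)\le e^{-\lambda u/2}.
\]
Restricting to the event $\pi_N=0$ gives \eqn{real}.

\section*{Appendix B: Derivation of \eqn{major}}
By \eqn{sing} and the transfer theorem, the coefficients of $w^m$ in $\rho$ and
$\sigma$ are $\Ord(\varrho^{-m})$, and those in $r$ are $\Ord((m+1)\varrho^{-m})$.
From \eqn{T} we have, for $n\ge2$ and $m\ge1$,
\begin{gather}
 \frac{(m+1)(m+2)}{2m}\,T(n-1,m+2)=\frac{(m+1)(m+2)}{m(m+5)}\,T(n,m)\le T(n,m),
 \label{B1}\\
 \sum_{m'\le m}T(n-1,m')\le\frac{2\,T(n,m)}{n-1},\qquad
 T(n,m+1)\le\sqrt n\,T(n,m),\label{B2}\\
 T(n,0)\le\frac C{\sqrt n}\,T(n,m),\qquad
 T(i,0)\,T(n-i,m)\le(j+1)\Big(\frac jn\Big)^jT(n,m),\label{B3}
\end{gather}
where $0<i<n$ and $j=\min(i,n-i)$. The sum in \eqn{B2} telescopes over each parity of
$m'$, because $T(n,m)-T(n,m-2)=(n-1)T(n-1,m)$. For the last inequality, the worst case
is $m=1$, where we use $T(n,1)=(n+1)!/2$ and $\binom nj\ge(n/j)^j$.

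Put $\kappa_0=1$. Let $\kappa_n$ be the least number, not smaller than $\kappa_{n-1}$,
for which the first bound of \eqn{major} holds for all $m$. Since
$wA_1'=\half r+E_1\rho$, the number $\kappa_1$ is finite. \eqn{rec} at $w=0$ gives
$\varrho^{2n}|E_n|\le C\kappa_{n-1}T(n,0)$, and hence the second bound of
\eqn{major}.

For $n\ge2$ and $m\ge1$, take the coefficient of $w^m$ in \eqn{rec}, and divide by
$m\varrho^{-2n-m}T(n,m)$. The term $\half A_{n-1}''$ contributes at most
$\kappa_{n-1}$, by \eqn{B1}. The terms with $\sigma$ and $r$ contribute at most
$C\kappa_{n-1}/\sqrt n$, by \eqn{B2}. The terms with $E_i$ are bounded by \eqn{B3} and
the monotonicity of $T$ in $m$. The result is
\begin{equation}
 \kappa_n\le\Big(1+\frac C{\sqrt n}\Big)\kappa_{n-1}
 +C\sum_{1\le j\le n/2}(j+1)\Big(\frac jn\Big)^j\kappa_j\kappa_{n-j}.
\label{kappa}
\end{equation}
Since $\sum(j+1)2^{-j}$ converges, induction gives $\kappa_n\le C_0^{\,n-1/2}$ for all
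$n\ge1$, if $C_0$ is large. So $L=\limsup\kappa_n^{1/n}$ is finite.

Put $\epsilon=1/(4C_0)$. Using $\kappa_j\le C_0^j$, the terms of \eqn{kappa} with
$j\le\epsilon n$ add up to $\Ord(\kappa_{n-1}/n)$. For any $L'>L$, the other terms add
up to $\Ord(n^22^{-\epsilon n}L'^n)$. Thus
\[
 \kappa_n\le(1+C/\sqrt n)\,\kappa_{n-1}+\Ord\big(n^2(2^{-\epsilon}L')^n\big).
\]
Iterating this inequality and letting $L'\downarrow L$ gives
$L\le\max(1,2^{-\epsilon}L)$. Hence $L=1$, that is, $\kappa_n=e^{o(n)}$.

\end{document}
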